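# Weight Perturbation Alone Cannot Always Replace Adversarial Training in Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) has been proposed as a cheap substitute for adversarial training (AT). We ask how far any method that perturbs weights, but not inputs, can go in that role. We study worst-case $\ell_\infty$ robustness on finitely supported binary tasks. The networks are one-dimensional, with stride-one circular convolutions, global average pooling and a linear readout, and the input length $n$ is at least twice the receptive field. Let AT use receptive field $k\ge2$, and let the weight-only method use receptive field $r\ge k$, with unlimited depth, width, data and computation.

For $r\le 2k-2$ we construct two tasks on which one-step AT becomes perfectly robust at radius $1/6$. On one of them, every weight-only method has expected robust accuracy at most $1/2$ at radius $2(k-1)/n$. This range of $r$ is sharp: for $r\ge 2k-1$, the loss in radius is at most a factor $O(k\log(k/\gamma))$, where $\gamma$ is the normalized robust margin. For $r\ge 6(k-1)$, the optimal worst-case factor is exactly $2$, with no margin assumption. The upper bounds are information-theoretic, and are not claimed for SAM itself.

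## 1. Introduction

SAM (Foret et al., 2021) minimizes the loss under worst-case weight perturbations:

$$\min_w\ \max_{\|\Delta\|\le\rho}L(w+\Delta)+\lambda\|w\|_2^2 .$$

Wei, Zhu and Zhang (2023) observed that it also improves adversarial robustness. In a linear model, they related the weight radius of SAM to the input radius of AT, and they proposed SAM as a lightweight replacement for AT. Their convolutional experiments still show a large gap between the two methods.

That gap might be due to a poor choice of radius, batch size, perturbation norm or sharpness measure. It might also be unavoidable. This leads to two research questions (**RQs**):

- **RQ1:** Can some better way of perturbing weights always match AT in the same convolutional network?
- **RQ2:** If not, how much of the gap can a larger network recover?

We answer **RQ1** in the negative. We build two tasks on which every network of a given receptive field has identical loss landscapes, example by example. Each task has a robust classifier, but no such network is robust on both. AT can tell the tasks apart because it evaluates the network on new inputs.

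For **RQ2**, the deciding resource is the receptive field. Doubling it reduces the loss on our tasks from linear to logarithmic in the input length. Beyond six times the receptive field used by AT, the worst-case loss is exactly a factor of two.

Our contributions, all for the pooled networks and worst-case tasks of Section 4.1, are:

1. A separation of order $n/k$ between one-step AT and all weight-only methods with $r\le2k-2$ (Theorems 4.1 and 4.2).
2. A proof that this separation ends at $r=2k-1$, through an upper bound logarithmic in the margin (Theorem 4.3).
3. A lower bound of $2$ for every $r$ on sufficiently long inputs, and a matching upper bound for $r\ge6(k-1)$ (Theorems 4.4 and 4.5).

## 2. Background and related work

### 2.1 Sharpness-aware minimization (SAM)

Zhang et al. (2024) developed the comparison of Wei et al. (2023) into a proposed duality between SAM and AT. Later work found limits to this picture. Walter et al. (2025) show that relative flatness gives only local robustness. Crawford et al. (2026) report experimentally that SAM does not make the learned features more robust. Schliserman et al. (2025) prove generalization lower bounds for sharpness-aware algorithms in convex problems.

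Each of these results concerns particular algorithms or flatness measures. We know of no earlier robustness lower bound that covers all ways of perturbing weights.

### 2.2 Adversarial robustness

AT (Madry et al., 2018) trains on worst-case inputs, and its one-step version uses the fast gradient sign method (FGSM; Goodfellow et al., 2015).

The closest separations show that ordinary gradient training of two-layer networks can miss robust solutions (Allen-Zhu and Li, 2021; Vardi et al., 2022; Frei et al., 2023; Li et al., 2025). They leave open whether a different optimizer or regularizer would succeed. The statistical-query lower bound of Bubeck et al. (2018) covers many algorithms, but makes no exception for AT. Singla et al. (2021) show that shift invariance can itself reduce robustness. In our examples, the architecture contains robust classifiers and AT finds them.

We borrow several ideas:

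- the distinction between robust and non-robust features (Tsipras et al., 2019);
- the view of a pooled network as a bag of patches (Brendel and Bethge, 2019);
- rearrangements of words that preserve their short subwords (Ukkonen, 1992; Pevzner, 1995);
- smoothing by Laplace noise (Lecuyer et al., 2019);
- the perceptron argument (Novikoff, 1962), applied to AT by Charles et al. (2019).

## 3. Intuitive understanding

Wei et al. motivate the comparison of SAM and AT with a dense layer $z=Wx$. For $x\ne0$, every input perturbation of that layer is also a weight perturbation:

$$W(x+\delta)=\big(W+W\delta x^\top/\|x\|_2^2\big)x .$$

Weight sharing breaks this identity. A pooled network with receptive field $k$ sees only the multiset of length-$k$ patches of its input, whatever its weights are. An attacker changes pixels, and each pixel belongs to $k$ overlapping patches. The effect of that change depends on a stretch of $2k-1$ pixels. Robustness therefore depends on how the patches are joined, which the weights cannot detect.

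Our main example contains a *ladder* of closely spaced pixel values. The ladder can be joined up in two ways that give the same patches. In either arrangement, one of two predictive features can be erased by moving each rung one small step, while the other feature is robust. Which feature is robust depends only on the arrangement.

## 4. Theoretical analysis

### 4.1 A binary classification model

**Networks.** Inputs are vectors $x\in\mathbb R^n$, with indices modulo $n$. Let $H_r(x)$ be the multiset of the $n$ patches $(x_t,\dots,x_{t+r-1})$. Inputs with the same $H_r$ are called *$r$-twins*. They are also twins for all shorter patch lengths. Let $\mathcal F_r$ consist of the functions

$$f(x)=\frac1n\sum_t\varphi(x_t,\dots,x_{t+r-1}),\qquad \varphi\text{ continuous}.$$

This class contains every stride-one network with continuous activations, circular padding, receptive field at most $r$, global average pooling and an affine readout. Conversely, one-hidden-layer ReLU networks approximate any such $\varphi$ uniformly on compact sets (Leshno et al., 1993). The classifiers in our upper bounds can therefore be taken to be ReLU networks. Throughout, $k\ge2$ and $n\ge2r$.

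**Robustness.** A *task* is a finitely supported distribution $\mathcal D$ on $\mathbb R^n\times\{\pm1\}$. Its robust accuracy is

$$\mathrm{Acc}_\epsilon(f,\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\,yf(x+\delta)>0\text{ for all }\|\delta\|_\infty\le\epsilon\,\big].$$

We call $f$ *$\epsilon$-robust* if this probability is $1$.

**Methods.** A *weight-only method with field $r$* returns a possibly random member of $\mathcal F_r$ whose law depends on $\mathcal D$ only through the law of $(H_r(x),y)$.

For a network $f_w\in\mathcal F_r$, the whole function $w\mapsto f_w(x)$ is determined by $H_r(x)$. The definition therefore covers:

- standard training, and SAM with any loss, radius, perturbation norm and batch size;
- Hessian penalties, weight noise and weight averaging;
- hyperparameter tuning on clean data.

It excludes attacks, input noise and input-gradient penalties.

The definition also gives no more information than clean outputs do. The outputs of one-filter ReLU networks determine all one-dimensional projections of $H_r(x)$, and hence $H_r(x)$ itself by the Cramér–Wold theorem.

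**Two tasks.** Fix $m\ge2$, and put $q=k-1$, $\alpha=1/5$ and $n=(4m+2)q$. Define *markers* $A=1$, $B=-1$ and *rungs* $h_i=\alpha(2i/m-1)$ for $0\le i\le m$. For $a,b\in\{\pm\alpha\}$, consider the cyclic words

$$
\begin{aligned}
S_1(a,b)&=(A,h_1)\cdots(A,h_{m-1})\,(A,b)\,(A,a)\,(B,h_1)\cdots(B,h_{m-1})\,(B,-a),\\
S_2(a,b)&=(A,h_1,B,h_1)\cdots(A,h_{m-1},B,h_{m-1})\,(A,b)\,(A,a)\,(B,-a).
\end{aligned}
$$

Both have length $4m+2$. They alternate between markers, at even positions starting from $0$, and *values* in $[-\alpha,\alpha]$.

To turn a word $S$ into an input $E(S)\in[-1,1]^n$, put its $j$-th letter at position $jq$. Fill positions $jq+1,\dots,jq+q-1$ with the marker $(-1)^j$. In task $\mathcal D_j$, for $j=1,2$, the label $y$ is uniform and

$$x=E\big(S_j(\alpha y,\alpha y)\big).$$

### 4.2 Adversarial training (AT)

Both tasks are easy for AT, even with a single attack step.

**Theorem 4.1 (Adversarial training).** *There is one bank of five ReLU filters, with receptive field $k$, for which the following holds on both $\mathcal D_1$ and $\mathcal D_2$. Perceptron training of the readout on FGSM examples of radius $1/6$ stops after $O(n^2)$ updates and returns a $1/6$-robust classifier.*

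The same filters serve both tasks, so AT only has to learn six numbers.

### 4.3 Sharpness-Aware Minimization (SAM)

A weight-only method cannot learn these numbers, even if it knows the filters and both candidate tasks.

**Theorem 4.2 (Weight-only methods).** *Let $r\le2k-2$ and $\eta=2/(5m)\le2(k-1)/n$. For every weight-only method with field $r$, there is $j\in\{1,2\}$ such that its output $f$ on $\mathcal D_j$ satisfies*

$$\mathbb E\,\mathrm{Acc}_\eta(f,\mathcal D_j)\le\tfrac12 .$$

*This remains true if the method may return an arbitrary function of $H_r(x)$.*

A constant classifier already attains $1/2$. The radius at which AT is perfect exceeds $\eta$ by a factor of at least $n/(12(k-1))$.

### 4.4 Relation between SAM and AT

We now ask what weight-only methods can guarantee on *all* tasks. The methods in our upper bounds are given the target radius. One more pixel of receptive field is enough to end the separation above.

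**Theorem 4.3 (Doubling the receptive field).** *Let $r\ge2k-1$, $\epsilon>0$ and $0<\gamma\le1$. There is a weight-only method with field $r$ and the following guarantee. Suppose some $f\in\mathcal F_k$ with $|\varphi|\le1$ satisfies $yf(x+\delta)\ge\gamma$ for all examples $(x,y)$ of the task and all $\|\delta\|_\infty\le\epsilon$. Then the method returns a classifier that is robust at radius*

$$\frac{\epsilon}{16k\ln(8k/\gamma)} .$$

The tasks $\mathcal D_1,\mathcal D_2$ satisfy the hypothesis with $\epsilon=1/6$ and $\gamma=1/(90n)$; see Appendix A.1. The radius achievable on both thus jumps from $O(k/n)$ at $r=2k-2$ to $\Omega(1/(k\log n))$ at $r=2k-1$.

A smaller gap survives even when the receptive field is a constant fraction of the input.

**Theorem 4.4 (A factor of two is necessary).** *Let $n=12\ell$ for a positive integer $\ell$. There are two tasks such that:*

1. *for every $\epsilon<1$, each has an $\epsilon$-robust ReLU network in $\mathcal F_2$;*
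2. *every weight-only method with field $r\le\ell+1$ has expected robust accuracy at most $3/4$ at radius $1/2$ on one of them.*

*The second statement holds even if the method may return an arbitrary classifier.*

No example can improve this factor once $r$ is large enough.

**Theorem 4.5 (A factor of two is sufficient).** *Let $r\ge6(k-1)$ and $\epsilon>0$. There is a weight-only method with field $r$ that returns an $\epsilon/2$-robust classifier on every task having an $\epsilon$-robust classifier in $\mathcal F_k$.*

To summarize, for $r\ge k$ define $C(k,r)$ as the infimum of the constants $C$ with the following property. For every $n\ge2r$ and $\epsilon>0$, some weight-only method with field $r$ attains radius $\epsilon/C$ whenever $\mathcal F_k$ attains radius $\epsilon$. Then

$$
C(k,r)=\infty\ \text{ if } r\le2k-2,\qquad
C(k,r)\ge2\ \text{ always},\qquad
C(k,r)=2\ \text{ if } r\ge6(k-1).
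$$

Both lower bounds also hold for images with $r\times r$ patches. Repeat the signal in every row, so that the patch multiset of the image is determined by $H_r$ of the row. Apply the same attack in every row, and average the robust classifier over the rows.

All proofs are in Appendix A.

## 5. A worked example

In place of experiments, we give an instance that can be checked by hand. Take $k=2$ and $m=4$, and multiply all pixels by $10$.

| Input | Cyclic word |
|---|---|
| $\mathcal D_1$, label $+1$ | A −1 A 0 A 1 A 2 A 2 B −1 B 0 B 1 B −2 |
| after the attack | A −2 A −1 A 0 A 1 A 2 B −1 B 0 B 1 B −2 |
| $\mathcal D_2$, label $-1$ | A −1 B −1 A 0 B 0 A 1 B 1 A −2 A −2 B 2 |
| after the attack | A 0 B −2 A 1 B −1 A 2 B 0 A −2 A −1 B 1 |

Each attack moves every pixel by at most $1$. The two attacked words have the same adjacent pairs, so every network in $\mathcal F_2$ misclassifies one of them.

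With $m=100$, the input has 402 pixels. After rescaling pixels to $[0,1]$, AT is perfectly robust at radius $21/255$. On one of the two tasks, any weight-only method with field $2$ is no better than a constant at radius $1/255$.

## 6. Conclusion

In pooled convolutional networks, the loss landscape can omit information that is needed for robustness. In the worst case, no refinement of SAM recovers it. The loss in radius is unbounded for $r\le2k-2$ and is exactly a factor of two for $r\ge6(k-1)$.

These results have limits. The hard tasks use exactly repeated pixel values. We do not treat strided networks, or receptive fields that cover the whole input, so there is no conflict with the CIFAR experiments of Wei et al. The methods in the upper bounds are not claimed to be efficient. Finally, we have not determined $C(k,r)$ for $2k-1\le r<6(k-1)$, where our upper bound needs a margin.

## A. Proofs

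Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and $\sigma(s)=\max(s,0)$.

Each value in $S_1$ or $S_2$ lies between two markers. With $\mathcal L=\{h_1,\dots,h_{m-1}\}$, the multisets of values of each type are:

| Surrounding markers | $AA$ | $AB$ | $BA$ | $BB$ |
|---|---|---|---|---|
| $S_1(a,b)$ | $\mathcal L\cup\{b\}$ | $\{a\}$ | $\{-a\}$ | $\mathcal L$ |
| $S_2(a,b)$ | $\{b\}$ | $\mathcal L\cup\{a\}$ | $\mathcal L\cup\{-a\}$ | $\emptyset$ |

### A.1 Proof for Theorem 4.1

**Proof.** Let $\Phi_1,\dots,\Phi_5$ be the averages over $t$ of

$$\sigma(x_t+2x_{t+q}),\quad \sigma(2x_t+x_{t+q}),\quad \sigma(x_t-x_{t+q}),\quad \sigma(x_t-\tfrac12),\quad \sigma(-x_t-\tfrac12).$$

Put $\Phi_6=1$ and $f_w=\langle w,\Phi\rangle$.

*FGSM is exact.* In a clean input, each pair $(x_t,x_{t+q})$ consists of a marker and a value, or of two opposite markers. The first three pre-activations therefore have absolute value at least $3/5$, and the last two at least $3/10$. A perturbation of size $1/6$ moves them by at most $1/2$ and $1/6$, respectively.

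No unit changes state, so $f_w$ is affine on the ball of radius $1/6$. Hence $\hat x=x-\frac y6\operatorname{sign}\nabla_xf_w(x)$ minimizes $yf_w$ on that ball.

*Robust readouts exist.* Define

$$\psi_1=\Phi_1-\Phi_2,\qquad \psi_2=\Phi_4+\Phi_5-\Phi_3+\frac{2q-1}{4q}.$$

Let $z$ be within $1/6$ of a clean input. Write $\Sigma_{AB}$ for the sum of its perturbed values of type $AB$, and similarly for the other types. We claim that

$$n\psi_1(z)=\Sigma_{AB}-\Sigma_{BA},\qquad n\psi_2(z)=\Sigma_{AA}-\Sigma_{BB}.\tag{1}$$

For $\psi_1$, consider each residue class modulo $q$ separately. In class $0$, a pair containing $A$ contributes $z_{t+q}-z_t$, and a pair containing $B$ contributes $0$. Each marker $A$ then appears once with each sign and cancels, as does each value of type $AA$. This leaves $\Sigma_{AB}-\Sigma_{BA}$. In the other classes, a pair $(A,B)$ contributes $-2z_t-z_{t+q}$ and a pair $(B,A)$ contributes $z_t+2z_{t+q}$. These cancel around the cycle.

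For $\psi_2$, let $T$ be the sum of $|z_t|$ over all $n(2q-1)/(2q)$ marker positions, including the filling. Then

$$n(\Phi_4+\Phi_5)=T-n\,\frac{2q-1}{4q}.$$

Since $\sum_t(z_t-z_{t+q})=0$, we also have

$$n\Phi_3=\tfrac12\sum_t|z_t-z_{t+q}|=T-\Sigma_{AA}+\Sigma_{BB}.$$

This proves (1).

By (1) and the table, on task $\mathcal D_j$ we have

$$y\psi_j(z)\ge\frac{\alpha-1/6}{n}=\frac1{30n}.$$

*Training.* Start from $w=0$. While either example has $yf_w(\hat x)\le0$, add $y\Phi(\hat x)$ to $w$. The coefficient vector $w^*$ of $\psi_j$ has Euclidean norm at most $2$, and $\|\Phi(\hat x)\|_2\le6$. After $N$ updates,

$$\frac N{30n}\le\langle w,w^*\rangle\le2\|w\|_2\le12\sqrt N .$$

Thus $N\le(360n)^2$. When training stops, exactness of FGSM shows that $f_w$ is $1/6$-robust. $\square$

On $[-7/6,7/6]^k$, the patch functions of $\psi_1$ and $\psi_2$ are bounded by $3$ in absolute value. Dividing by $3$ and clipping to $[-1,1]$ gives the margin $\gamma=1/(90n)$ used after Theorem 4.3.

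### A.2 Proof for Theorem 4.2

**Proof.** *The tasks look identical.* The words $S_1(a,b)$ and $S_2(a,b)$ have the same multiset $K(a,b)$ of adjacent pairs. It consists of $(A,h),(h,A),(B,h),(h,B)$ for each $h\in\mathcal L$, together with

$$(A,b),\ (b,A),\ (A,a),\ (a,B),\ (B,-a),\ (-a,A).$$

Let $S$ be any word of length $4m+2$ with markers at even positions and values at odd positions. A patch of $E(S)$ of length $2q$ contains exactly two multiples of $q$, say $jq$ and $(j+1)q$. The patch is determined by its offset, the two letters at these positions, and the parity of $j$. That parity is determined by whether the first letter is a marker. Thus the adjacent pairs of $S$ determine $H_{2q}(E(S))$.

Since $r\le2q$, the law of $(H_r(x),y)$ is the same under both tasks. So is the law of the method's output.

*The tasks conflict.* For $s\in\{\pm\alpha\}$, adding $-2s/m$ to every element of $\mathcal L\cup\{s\}$ gives $\mathcal L\cup\{-s\}$. This shift has size $\eta$.

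- In $S_1(a,b)$, shift the values of type $AA$ in this way. The adjacent pairs become $K(a,-b)$.
- In $S_2(a,b)$, shift the values of types $AB$ and $BA$ in this way. The adjacent pairs become $K(-a,b)$.

Consequently, the example of $\mathcal D_1$ with label $y$ and the example of $\mathcal D_2$ with label $-y$ can both be perturbed to have pairs $K(\alpha y,-\alpha y)$. Any function $f$ of $H_r$ takes the same value on the two perturbed inputs, so it is robust on at most one of the two examples. Summing over $y$ gives

$$\mathrm{Acc}_\eta(f,\mathcal D_1)+\mathrm{Acc}_\eta(f,\mathcal D_2)\le1 .$$

Take expectations under the common output law. Finally, $n\le5mq$ gives $\eta\le2q/n$. $\square$

### A.3 Proof for Theorem 4.3

Both upper bounds use the following method. List all $r$-twins of all examples, with their labels, and return any member of $\mathcal F_r$ that is $\eta$-robust on the whole list. The list is finite, contains the true examples, and is determined by the law of $(H_r(x),y)$. It therefore suffices to prove that such a classifier exists.

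**Proof.** Put

$$\beta=\frac{\epsilon}{2\ln(8k/\gamma)},\qquad \eta=\frac{\beta}{8k}\le\frac\epsilon2 .$$

Let $\xi$ have independent coordinates with density $e^{-|s|/\beta}/(2\beta)$, and define $g(p)=\mathbb Ef(p+\xi)$. Then $g\in\mathcal F_k$ is continuously differentiable, with

$$\partial_ig(p)=\beta^{-1}\,\mathbb E[f(p+\xi)\operatorname{sign}\xi_i].$$

This derivative is a fixed function of $p_{i-k+1},\dots,p_{i+k-1}$. Fix an example $x$. By symmetry, assume its label is $+1$.

*Step 1: positivity bounds the gradient.* Let $I$ be a set of positions, no two of which lie in a common $k$-patch. We show that for $\|p-x\|\le\epsilon/2$,

$$\beta\sum_{i\in I}|\partial_ig(p)|\le g(p)-\gamma/2 .\tag{2}$$

Write $z=p+\xi$, and call position $i$ *bad* if $|z_i-x_i|>\epsilon$. Each position is bad with probability at most $\tau=e^{-\epsilon/(2\beta)}=\gamma/(8k)$. Changing one coordinate changes $f$ by at most $2k/n$.

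Condition on the coordinates of $z$ outside $I$. We can then write

$$f(z)=c+\sum_{i\in I}u_i(z_i),\qquad \min_{|s-x_i|\le\epsilon}u_i(s)=0 .$$

The number $c$ is the value of $f$ at a point with no bad position in $I$. Moving its remaining bad coordinates back to those of $x$ shows that

$$c\ge\gamma-\frac{2k}n\,\#\{\text{bad positions outside }I\}.$$

Also $u_i(z_i)\ge-\frac{2k}n\mathbf 1[i\text{ bad}]$, and so $|u_i(z_i)|\le u_i(z_i)+\frac{4k}n\mathbf 1[i\text{ bad}]$.

The sign of $\xi_i$ has mean zero and is independent of every term of $f(z)$ other than $u_i(z_i)$. Therefore

$$\beta\sum_{i\in I}|\partial_ig(p)|\le\sum_{i\in I}\mathbb E|u_i(z_i)|\le g(p)-\mathbb Ec+\frac{4k\tau|I|}n\le g(p)-\gamma+4k\tau .$$

This is (2).

*Step 2: a certificate shared by twins.* Define

$$G_i(x)=\max_{\|p-x\|\le\eta}|\partial_ig(p)|,\qquad G(x)=\sum_iG_i(x).$$

Then $G(x)$ depends only on $H_{2k-1}(x)$. Moreover $|g(p)-g(x)|\le\eta G(x)$ whenever $\|p-x\|\le\eta$.

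Each window $[i-k+1,i+k-1]$ meets at most $4k-4$ others. Greedy coloring therefore splits the positions into $4k$ classes, possibly empty, such that windows within a class are disjoint. For each class $I$, a single $p$ attains all the maxima $G_i(x)$ with $i\in I$. By (2),

$$\beta\sum_{i\in I}G_i(x)<g(p)\le g(x)+\eta G(x).$$

Summing over the classes gives $\beta G(x)<4k\,g(x)+\beta G(x)/2$. Equivalently, $\eta G(x)<g(x)$.

For any $r$-twin $x'$ of $x$ and any $\|\delta\|\le\eta$, it follows that

$$g(x'+\delta)\ge g(x')-\eta G(x')=g(x)-\eta G(x)>0 .\qquad\square$$

### A.4 Proof for Theorem 4.4

**Proof.** Consider the words

$$u=(1,0,1,-1,0,-1),\qquad u'=(1,-1,0,1,0,-1),\qquad v=(1,1,1,-1,-1,-1).$$

Let $[p,p']\in\mathbb R^{12\ell}$ be obtained by concatenating $p$ with $p'+2$ and repeating each letter $\ell$ times. Each task consists of two equally likely examples:

| Task | Label $+1$ | Label $-1$ |
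|---|---|---|
| $\mathcal D_1'$ | $[u',v]$ | $[v,u]$ |
| $\mathcal D_2'$ | $[u,v]$ | $[v,u']$ |

For $\epsilon<1$, let $c(s)$ be $s/(1-\epsilon)$ clipped to $[-1,1]$, and define

$$N_\theta(x)=\tfrac12\sum_t|c(x_{t+1}-\theta)-c(x_t-\theta)| .$$

For $\theta\in\{0,2\}$, a perturbation of size $\epsilon$ leaves $c(x_t-\theta)=\operatorname{sign}(x_t-\theta)$ at every position whose clean entry differs from $\theta$. Counting sign changes and using the triangle inequality, we obtain on the respective $\epsilon$-balls:

- $N_0\ge4$ around $[u',v]$, and $N_0=2$ around $[v,u]$;
- $N_2=2$ around $[u,v]$, and $N_2\ge4$ around $[v,u']$.

Thus $(N_0-3)/n$ is $\epsilon$-robust on $\mathcal D_1'$, and $(3-N_2)/n$ is $\epsilon$-robust on $\mathcal D_2'$. Both are ReLU networks in $\mathcal F_2$.

The words $u$ and $u'$ have the same first letter, last letter and multiset of adjacent pairs. A patch of length at most $\ell+1$ meets at most two of the length-$\ell$ runs. Replacing $u$ by $u'$ therefore preserves $H_r$, and the method has the same output law on both tasks.

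The positive example $[u,v]$ of $\mathcal D_2'$ and the negative example $[v,u]$ of $\mathcal D_1'$ are at distance $1$. Every classifier misclassifies their midpoint with respect to one of the two labels. Hence

$$\mathrm{Acc}_{1/2}(f,\mathcal D_1')+\mathrm{Acc}_{1/2}(f,\mathcal D_2')\le\tfrac32 ,$$

and taking expectations completes the proof. $\square$

### A.5 Proof for Theorem 4.5

We use the *gluing lemma* (Villani, 2009, Chapter 1). If two laws of pairs of Euclidean random vectors $(P,Q)$ and $(Q,R)$ have the same $Q$-marginal, then both are marginals of a law of triples $(P,Q,R)$.

**Proof.** Let $f\in\mathcal F_k$ be $\epsilon$-robust on the task, and put $\eta=\epsilon/2$ and $q=k-1$. We may assume that both labels occur. Suppose that no member of $\mathcal F_r$ is $\eta$-robust on all twins. We will construct random attacks of size $2\eta$ on the two classes with the same expected value of $f$.

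*Step 1: separation.* Let $T^\pm$ be the compact set of points within $\eta$ of an $r$-twin of an example with label $\pm1$. Regard $H_r$ as a probability measure on a compact cube containing all the relevant patches. The sets

$$M^\pm=\{\mathbb EH_r(U):U\text{ a random element of }T^\pm\}$$

are convex and weakly compact. If they were disjoint, the Hahn–Banach theorem would give a continuous $\varphi$ separating them strictly. After subtracting a constant, $\varphi$ would define the classifier that we assumed does not exist. So $M^+$ and $M^-$ intersect.

There are therefore random triples $(X,X',U)$ and $(Z,Z',V)$ such that:

- $X$ is a positive example, $X'$ is an $r$-twin of $X$, and $\|U-X'\|\le\eta$;
- $Z$ is a negative example, $Z'$ is an $r$-twin of $Z$, and $\|V-Z'\|\le\eta$;
- $\mathbb EH_r(U)=\mathbb EH_r(V)$.

Apply a uniformly random cyclic shift to each triple. Since $f$ is shift invariant, it remains $\epsilon$-robust at $X$ and $Z$. For every arc $\Lambda$ of at most $r$ positions, we now have

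$$X_\Lambda\overset d=X'_\Lambda,\qquad U_\Lambda\overset d=V_\Lambda,\qquad Z'_\Lambda\overset d=Z_\Lambda .\tag{3}$$

*Step 2: splicing.* Since $n\ge2r\ge12q$, we can write $n=4qJ+s$ with $J\ge3$ and $0\le s<4q$. Partition the cycle into $4J$ arcs, colored red, white, blue, white, and so on. Give each white arc length $q$. Distribute the remainder so that each red or blue arc has length between $q$ and $2q$.

For each blue arc, let $\Lambda$ consist of that arc, its two white neighbors, and $q$ further positions on each side. Then $|\Lambda|\le6q\le r$. By (3) and the gluing lemma, there is a triple $(P,Q,R)$ with

$$(P,Q)\overset d=(X'_\Lambda,U_\Lambda),\qquad (Q,R)\overset d=(V_\Lambda,Z'_\Lambda).$$

By (3), $X_\Lambda$ has the law of $P$. Given $X$, draw $(Q,R)$ from its conditional law given $P=X_\Lambda$, independently for the different blue arcs.

Define $\hat X$ to equal $X$ on the red arcs, $R$ on each blue arc, and the corresponding $Q$ on that arc's two white neighbors. Since $\|Q-P\|\le\eta$ and $\|R-Q\|\le\eta$, we have $\|\hat X-X\|\le2\eta$ almost surely.

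Construct $\hat Z$ from $Z$ in the same way, exchanging the two triples and the colors red and blue. Then $\|\hat Z-Z\|\le2\eta$ almost surely.

*Step 3: the patch laws agree.* Let $W$ be a window of $k=q+1$ consecutive positions. Every arc has length at least $q$, and white arcs have length exactly $q$. So $W$ meets at most two arcs, and exactly one of them is not white.

Let $Y^+$ equal $X'$ on the red arcs and $U$ elsewhere. Let $Y^-$ equal $Z'$ on the blue arcs and $V$ elsewhere. There are three cases.

- If $W$ lies inside a red arc, then $\hat X_W\overset d=Y^+_W$ by (3).
- If $W$ meets a red arc and a white arc, it lies in the set $\Lambda$ containing that white arc. The law of $(P,Q)$ gives $\hat X_W\overset d=Y^+_W$.
- If $W$ meets a blue arc, it lies in that arc's $\Lambda$. The law of $(Q,R)$ gives $\hat X_W\overset d=Y^-_W$.

By the symmetric argument, $\hat Z_W\overset d=Y^-_W$ when $W$ meets a blue arc, and $\hat Z_W\overset d=Y^+_W$ when it meets a red arc. Thus $\hat X_W\overset d=\hat Z_W$ for every window $W$. Since $f\in\mathcal F_k$, this implies

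$$\mathbb Ef(\hat X)=\mathbb Ef(\hat Z).$$

But $f$ is $2\eta$-robust at $X$ and $Z$, so $f(\hat X)>0>f(\hat Z)$ almost surely. This is a contradiction. The required classifier therefore exists, and the method of Appendix A.3 returns one. $\square$
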